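# Sharp and Third-Order Bounds for the Euclidean Relaxation of the Spherical Procrustes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-robust topological coordinates are built by aligning and averaging sphere-valued maps. Nordwald, García-Redondo and Monod proved that the Euclidean relaxation of this step gives a consensus within $(1+\pi)\sqrt{L^*}$ of the geodesic one, where $L^*$ is the optimal loss. We replace $1+\pi$ by an explicit constant $\kappa=2.5186\ldots$, and prove that $\kappa$ is the best constant valid for all spheres and all closed groups of isometries. For $O(3)$ acting on $S^2$, no constant below $\sqrt{1+\pi^2/2}=2.4361\ldots$ is possible. We also improve the order of the estimate: when the consensus is well spread over the sphere, the error is cubic in the residuals rather than linear. The exponent and the leading constant of the cubic bound are optimal on $S^2$.

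## 1 Introduction

Persistent cohomology turns topological features of data into maps to the circle [4] or the sphere [10]. Uneven sampling distorts these maps. One remedy is to compute them on many nearly uniform subsamples and merge the results. It was introduced for the circle by Blumberg, Carrière, Fung and Mandell [3] and carried over to $S^2$ by Nordwald, García-Redondo and Monod [9]. The merging step is a Procrustes problem for the geodesic distance, initialized by solving its Euclidean counterpart.

The guarantee behind this initialization is [9, Theorem 3.4], which adapts [3, Proposition 4.4]. It bounds the distance $D$ between the two consensus configurations by $(1+\pi)\sqrt{L^*}$, and we know of no better estimate. It leaves open both the right constant and the right order. The order matters because one of the inputs is already within $\sqrt{L^*}$ of the optimum, so a bound of this form cannot show that Euclidean averaging helps.

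In this paper we address both questions. For the constant, we compare the problems point by point, using a multiplier that accounts for loss moved between points by a change of alignment. For the order, we show that the two optimal alignments agree to third order.

**Contributions.** First, we prove $D\le\kappa\sqrt{L^*}$ with $\kappa=2.5186\ldots$ for every dimension and group, and show that the relaxation has geodesic loss at most $\frac{\pi^2}{2}L^*$ (Theorem 3.3). Second, we prove
$$\frac{D}{\sqrt n}\le \frac{8}{\pi^2}\,\tau_6^3+O\!\left(\frac{\tau_6^4}{\sigma^3}\right),$$
where $n$ is the number of points, $\tau_6$ is the normalized $L^6$ norm of the residuals, and $\sigma$ measures the spread of the consensus (Theorem 3.6). Third, we construct examples showing that $\kappa$ is optimal in this generality, and that $\pi^2/2$, $8/\pi^2$ and the exponent $3$ are optimal already for $O(3)$. For $O(3)$ alone we do not determine the best linear constant exactly, but we confine it to $[2.436,\,2.519]$.

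**Outline.** Section 2 states the problems and discusses earlier work. Section 3 proves the upper bounds, and Section 4 gives the examples. Section 5 describes what remains open.

## 2 Background

We first fix notation (Section 2.1) and then recall the known comparisons (Section 2.2).

### 2.1 Spherical and Euclidean Procrustes Problems

Let $q\ge2$ and let $d$ be the geodesic distance on $S^{q-1}$. A *configuration* is a $q\times n$ matrix $\Theta$ with unit columns $\Theta_j$, and $d(\Theta,\Xi)^2=\sum_jd(\Theta_j,\Xi_j)^2$. We are given configurations $\Phi_1,\dots,\Phi_M$ with columns $\Phi_{ij}$. Averages over $i$ and $j$ are written $\mathbb E_i$ and $\mathbb E_j$.

Fix closed groups $G_0\subseteq G\subseteq O(q)$. The setting of [9] is $G_0=SO(3)$, $G=O(3)$. All our statements about $O(3)$ hold for both $G_0=SO(3)$ and $G_0=O(3)$.

**Definition 2.1 (Procrustes problems).** A *spherical solution* $(g,\Theta)$ minimizes
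$$L(g,\Theta)=\mathbb E_i\,d(g_i\Phi_i,\Theta)^2$$
over $g\in G_0^M$ and configurations $\Theta$. The minimum is $L^*$. A *Euclidean solution* $(g',\Psi)$ minimizes $\mathbb E_i\|g_i'\Phi_i-\Psi\|_F^2$ over $g'\in G^M$ and $\Psi\in\mathbb R^{q\times n}$. Its *projection* is $\Theta'_j=\Psi_j/|\Psi_j|$, with any unit vector allowed if $\Psi_j=0$. Given one solution of each kind, put
$$D=\min_{h\in G}d(h\Theta,\Theta').$$

For fixed $g'$ the best $\Psi$ is $\mathbb E_i\,g_i'\Phi_i$, with loss $n-\|\Psi\|_F^2$. Throughout, we write
$$X_i=g_i\Phi_i,\qquad A=\mathbb E_iX_i,\qquad t_{ij}=d(X_{ij},\Theta_j),\qquad a_j=\mathbb E_i\cos t_{ij}=\langle A_j,\Theta_j\rangle .$$
We call the $t_{ij}$ the *residuals*. Euclidean optimality gives
$$\sum_ja_j^2\le\|A\|_F^2\le\sum_j|\Psi_j|^2.\tag{1}$$

Put $\operatorname{sinc}t=\sin t/t$. A point at distance $t<\pi$ from $\theta$ equals $\cos t\,\theta+(\operatorname{sinc}t)\,v$ for a unique $v\perp\theta$ of length $t$, its *logarithm* at $\theta$. The function $f(x)=\arccos^2x$ is convex on $[-1,1]$, since $f'(\cos t)=-2/\operatorname{sinc}t$.

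### 2.2 Earlier Comparisons

**Theorem 2.2 (Linear approximation bound [9, Theorem 3.4]).** *For $G=O(3)$, one has $D\le(1+\pi)\sqrt{L^*}$.*

The proof applies the triangle inequality through each input and then uses the spherical solution as a Euclidean competitor. We keep these two steps, which come from [3], and replace the estimate between them.

Without the group, $\Theta_j$ and $\Theta'_j$ are intrinsic and extrinsic means [1]. Huckemann [5] compares such means for concentrated data on spheres and on Kendall's shape spaces. In those shape spaces the chordal and geodesic distances select the same alignments, which is false here. Bisson, Loiseaux and Pennec [2, Section 10] work in the same quotient as we do and obtain cubic estimates from the comparison of chords and arcs. Their estimates concern the distance between two given configurations, rather than the position of a mean.

## 3 Approximation of the Spherical Procrustes Solution

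We prove the linear bound in Section 3.1 and the cubic bound in Section 3.2.

### 3.1 The Optimal Universal Constant

For $\ell\ge2$ and $x\in[0,1]$, let
$$F_\ell(x)=\frac{\ell^2}{\ell-1}\arccos^2x+\frac{4\ell x^2}{1+x}.$$
This function is strictly convex in $x$. Its minimum is continuous, strictly increasing and unbounded in $\ell$, and is at most $4$ when $\ell=2$. We may therefore define $\lambda$ and $\kappa$ by
$$\min_{[0,1]}F_\lambda=\pi^2,\qquad \kappa=\frac{\lambda}{\sqrt{\lambda-1}}=2.5186\ldots\tag{2}$$
Let $x_0=\cos t_0$ be the minimizer of $F_\lambda$, and put $a_0=2x_0/(1+x_0)$. The proofs need only the following enclosures.

**Lemma 3.1.** *We have $5.09<\lambda<5.1$ and $0.70<t_0<0.71$. Consequently $6.33<\kappa^2<6.344$ and $0.86<a_0<0.87$.*

*Proof.* The sign of $F_\ell'(\cos t)$ is that of
$$2\operatorname{sinc}t\,\bigl(1-(1+\cos t)^{-2}\bigr)-\frac{\ell}{\ell-1}.$$
The first term is $1.2496\ldots$ at $t=0.70$ and $1.2422\ldots$ at $t=0.71$. For $\ell\in[5.09,5.1]$ we have $1.2439<\ell/(\ell-1)<1.2445$. For these $\ell$ the minimizer thus lies in $(\cos0.71,\cos0.70)$, an interval of length less than $0.007$.

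At $x=\cos0.70$ we have $F_{5.09}(x)<9.86<\pi^2$, $F_{5.1}(x)>9.8703$ and $0<F_{5.1}'(x)<0.07$. By convexity, $\min F_{5.1}>9.8703-0.07\cdot0.007>\pi^2$. ∎

The next inequality is the main step. Its last term may be positive at a single point, but by (1) its sum over all points is nonpositive.

**Lemma 3.2.** *Let $s,t$ be random variables in $[0,\pi]$. Put $r=\mathbb E\cos s$ and $a=\mathbb E\cos t$, and suppose $r\ge0$. Then*
$$\mathbb E\min(\pi,s+t)^2\le\kappa^2\,\mathbb Et^2+\lambda(a^2-r^2).$$

*Proof.* Put $b=\lambda a_0(2-a_0)$, so that $0.98\lambda<b<\lambda$. We prove that for all numbers $s,t\in[0,\pi]$,
$$\min(\pi,s+t)^2\le\kappa^2t^2+2\lambda r(\cos t-\cos s)\qquad\text{if }\tfrac23\le r\le1,\tag{3}$$
$$\min(\pi,s+t)^2\le\kappa^2t^2+\lambda(2a_0\cos t-a_0^2)-b\cos s.\tag{4}$$
These imply the lemma. If $r\ge2/3$, average (3) and use $2r(a-r)\le a^2-r^2$. If $0\le r\le2/3$, average (4) and use $2a_0a-a_0^2\le a^2$ and $br\ge\lambda r^2$.

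Both right-hand sides increase with $s$, so we may assume $s+t\le\pi$. We use the Cauchy–Schwarz inequality in the form
$$(s+t)^2\le\alpha t^2+\beta s^2\qquad\text{if }\alpha,\beta>0\text{ and }\alpha^{-1}+\beta^{-1}\le1.\tag{5}$$

The right side of (3) equals $(\kappa^2-\beta)t^2+\beta s^2$, where
$$\beta=\lambda r\operatorname{sinc}\tfrac{s+t}2\,\operatorname{sinc}\tfrac{s-t}2\in\Bigl[\frac{8\lambda}{3\pi^2},\lambda\Bigr]\subset\Bigl[\frac{\lambda}{\lambda-1},\lambda\Bigr].$$
The endpoints of the last interval have sum and product both equal to $\kappa^2$. Hence $\beta(\kappa^2-\beta)\ge\kappa^2$, and (5) gives (3).

The right side of (4) equals
$$R(s,t)=\kappa^2t^2-2\lambda a_0(1-\cos t)+b(1-\cos s).$$
If $s\le1.2$, then $1-\cos s\ge s^2/2-s^4/24\ge0.44s^2$. Lemma 3.1 gives $R\ge1.89t^2+2.19s^2$, and (5) applies.

If $s=\pi-t$, put $x=\cos t$. Then
$$R=\kappa^2f(x)+\lambda\bigl(4a_0x-a_0^2(1+x)\bigr).$$
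The expression in parentheses is the tangent line to $4x^2/(1+x)$ at $x_0$. So this convex function of $x\in[-1,1]$ has value $\pi^2$ and derivative zero at $x_0$. Thus $R\ge\pi^2$.

Finally, for $1.2\le s\le\pi-t$, the second derivative of $R-(s+t)^2$ in $s$ is $b\cos s-2<0$. The function is nonnegative at both endpoints, hence throughout. ∎

**Theorem 3.3 (Universal approximation bound).** *For all $q,n,M$, all closed groups $G_0\subseteq G\subseteq O(q)$, and all choices of solutions,*
$$D\le\Bigl(\mathbb E_i\,d\bigl(g_i^{-1}\Theta,\ g_i'^{-1}\Theta'\bigr)^2\Bigr)^{1/2}\le\kappa\sqrt{L^*},\qquad L(g',\Theta')\le\frac{\pi^2}{2}L^*.$$

*Proof.* The first inequality holds because $g_i'g_i^{-1}\in G$. Put $s_{ij}=d(g_i'\Phi_{ij},\Theta'_j)$, so that $\mathbb E_i\cos s_{ij}=|\Psi_j|\ge0$. Passing through $\Phi_{ij}$ gives
$$d(g_i^{-1}\Theta_j,g_i'^{-1}\Theta'_j)\le\min(\pi,s_{ij}+t_{ij}).$$
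Apply Lemma 3.2 for each $j$, sum, and use (1):
$$\mathbb E_i\,d(g_i^{-1}\Theta,g_i'^{-1}\Theta')^2\le\kappa^2L^*+\lambda\sum_j\bigl(a_j^2-|\Psi_j|^2\bigr)\le\kappa^2L^*.$$

For the loss, the inequality $s^2\le\frac{\pi^2}2(1-\cos s)$ on $[0,\pi]$ gives
$$L(g',\Theta')\le\frac{\pi^2}2\sum_j(1-|\Psi_j|)\le\frac{\pi^2}2\sum_j(1-|\Psi_j|^2).$$
The last sum is the optimal Euclidean loss, which is at most $\mathbb E_i\|X_i-\Theta\|_F^2\le L^*$. ∎

The argument tolerates inexact solvers. If $\Psi=\mathbb E_i\,g_i'\Phi_i$ has Euclidean loss within $\varepsilon$ of the minimum, then (1) fails by at most $\varepsilon$, and $D^2\le\kappa^2L^*+\lambda\varepsilon$.

### 3.2 Third-Order Accuracy

In this subsection $G=O(q)$, and $G_0$ is $SO(q)$ or $O(q)$. Define
$$\tau_p=\bigl(\mathbb E_i\mathbb E_j\,t_{ij}^p\bigr)^{1/p},\qquad \sigma^2=\min_{|e|=1}\mathbb E_j\langle e,\Theta_j\rangle^2 .$$
Thus $\tau_2=\sqrt{L^*/n}$, and $\sigma^2$ is close to $1/3$ for a consensus spread evenly over $S^2$. We begin with the standard first-order conditions; compare [5, 7].

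**Lemma 3.4.** *At a spherical solution all $t_{ij}<\pi$. The logarithms $v_{ij}$ of $X_{ij}$ at $\Theta_j$ satisfy $\mathbb E_iv_{ij}=0$ for each $j$, and $\mathbb E_j\langle\Omega v_{ij},\Theta_j\rangle=0$ for each $i$ and each skew-symmetric $\Omega$.*

*Proof.* Move $\Theta_j$ a distance $\varepsilon$ along a geodesic. In either direction, each squared distance with $t_{ij}=\pi$ falls by $2\pi\varepsilon-\varepsilon^2$, while the other terms are smooth. If such a term existed, one direction would lower the loss.

Hence $L$ is smooth at the solution, and the gradient of $d(X_{ij},\cdot)^2$ at $\Theta_j$ is $-2v_{ij}$. The identities follow by varying $\Theta_j$, and by replacing $g_i$ with $e^{\varepsilon\Omega}g_i$. ∎

The next lemma treats one point. It allows a perturbation of the Euclidean mean and requires no lower bound on its length.

**Lemma 3.5.** *Let $X$ be a random unit vector, let $\theta,\theta'$ be unit vectors, and let $\psi$ be a nonnegative multiple of $\theta'$. Put $t=d(X,\theta)$ and $\delta=|\psi-\mathbb EX|$. Then*
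$$d(\theta,\theta')\le2(\mathbb Et^2)^{1/2}+\pi\delta.$$
*If $t<\pi$ and the logarithm $v$ of $X$ at $\theta$ has mean zero, then also*
$$d(\theta,\theta')\le\frac8{\pi^2}(\mathbb Et^6)^{1/2}+3\pi\delta.$$

*Proof.* Let $\alpha=d(\theta,\theta')$. Let $\tau$ be the $L^2$ norm of $t$ for the first claim and its $L^6$ norm for the second, and put $z=2\tau/\pi$. The claims read $\alpha\le\pi z+\pi\delta$ and $\alpha\le\pi z^3+3\pi\delta$, so assume $z<1$. Jensen's inequality for $f$ gives $a:=\mathbb E\cos t\ge\cos\tau\ge1-z$.

If $\alpha\ge\pi/2$, then $\langle\psi,\theta\rangle\le0$, so $\delta\ge a\ge1-z\ge(1-z^3)/3$. Both claims follow.

Let $\alpha<\pi/2$. Then $2\alpha/\pi\le\sin\alpha\le|\theta-\psi|\le\tau+\delta$, which proves the first claim. For the second, assume $\alpha>\alpha_0:=\pi z^3$. Then $z<0.8$, so $a>0.3$. Write $\mathbb EX=a\theta+w$ with $w\perp\theta$. Since $\mathbb Ev=0$,
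$$|w|=|\mathbb E(\operatorname{sinc}t-1)v|\le\tau^3/6.\tag{6}$$
In particular $|w|\le a\alpha_0\le a\tan\alpha_0$. Write $\theta'=\cos\alpha\,\theta+\sin\alpha\,e$ with $e\perp\theta$ a unit vector. Pair $\mathbb EX-\psi$ with the unit vector $\sin\alpha\,\theta-\cos\alpha\,e$, which is orthogonal to $\psi$. This gives
$$\delta\ge a\sin\alpha-|w|\cos\alpha\ge a\sin(\alpha-\alpha_0)\ge\frac{0.6}{\pi}(\alpha-\alpha_0),$$
which suffices. ∎

It remains to control how far the change of alignment moves the Euclidean mean. Some inputs may be aligned completely differently in the two problems, and we bound their proportion separately.

**Theorem 3.6 (Third-order approximation).** *Suppose $\sigma>0$. There is an absolute constant $K$, independent of $q,n,M$, such that*
$$\frac D{\sqrt n}\le2\tau_2+\frac{22\,\tau_2^2}{\sigma},\tag{7}$$
$$\frac D{\sqrt n}\le\frac8{\pi^2}\tau_6^3+\frac{K\tau_6^4}{\sigma^3}.\tag{8}$$
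*When $\tau_6\le\sigma/50$, one may take $K=1000$.*

*Proof.* On $q\times n$ matrices use the inner product $\langle P,Q\rangle=\mathbb E_j\langle P_j,Q_j\rangle$ and its norm $\|\cdot\|$. Put $h_i=g_i'g_i^{-1}$ and $H=\mathbb E_ih_i$. Multiplying the Euclidean solution by a common orthogonal matrix does not change $D$. By polar decomposition, we may thus assume that $H$ is symmetric with $0\preceq H\preceq I$. Define
$$\Delta_i=h_i-I,\quad u_i=\|\Delta_i\Theta\|,\quad\rho_i=\|X_i-\Theta\|,\quad\eta^2=\mathbb E_i\|\Delta_i\|_{\rm op}^2,\quad\delta=\|\Psi-A\|.$$
Then $\Delta_i+\Delta_i^\top=-\Delta_i^\top\Delta_i$ and $\|\Delta_i\|_{\rm op}\le u_i/\sigma$. Lemmas 3.4 and 3.5 and Minkowski's inequality give
$$D/\sqrt n\le2\tau_2+\pi\delta,\qquad D/\sqrt n\le\tfrac8{\pi^2}\tau_6^3+3\pi\delta.\tag{9}$$

*A first bound on $\delta$.* Euclidean optimality gives $\mathbb E_i\|h_iX_i-\Psi\|^2\le\mathbb E_i\rho_i^2\le\tau_2^2$. Therefore
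$$\begin{aligned}\mathbb E_iu_i^2&=2\langle(I-H)\Theta,\Theta\rangle\le2\langle(I-H^2)\Theta,\Theta\rangle\\&=2\,\mathbb E_i\|h_i\Theta-H\Theta\|^2\le2\,\mathbb E_i\|h_i\Theta-\Psi\|^2\le8\tau_2^2 .\end{aligned}$$
Since $H$ is symmetric,
$$\Psi-A=\mathbb E_i\Delta_iX_i=-\tfrac12\mathbb E_i\Delta_i^\top\Delta_i\Theta+\mathbb E_i\Delta_i(X_i-\Theta).$$
By Cauchy–Schwarz,
$$\delta\le\mathbb E_i\bigl[\|\Delta_i\|_{\rm op}(u_i/2+\rho_i)\bigr]\le(1+\sqrt2)\,\tau_2\,\eta.\tag{10}$$
As $\eta\le\sqrt8\,\tau_2/\sigma$ and $\pi(4+2\sqrt2)<22$, this proves (7).

*A cubic bound on $\eta$.* Write $\tau=\tau_6$ and $x=\tau/\sigma$, and assume $x\le1/50$. Let $\Omega_i$ be the skew-symmetric part of $\Delta_i$. Since $h_i$ minimizes $\|hX_i-\Psi\|$, we have $\langle\Delta_iX_i,\Psi\rangle\ge0$. Hence
$$\tfrac12\langle\Delta_iX_i,\Delta_iA\rangle\le\langle\Omega_iX_i,A\rangle+\delta\|\Delta_iX_i\|.\tag{11}$$

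Let $\bar t_j=(\mathbb E_it_{ij}^6)^{1/6}$. As in (6), $A_j=a_j\Theta_j+w_j$ with $|w_j|\le\bar t_j^{\,3}/6$. Subtracting the second identity of Lemma 3.4 gives
$$\langle\Omega_iX_i,A\rangle=\mathbb E_j\Bigl[(a_j\operatorname{sinc}t_{ij}-1)\langle\Omega_iv_{ij},\Theta_j\rangle+\langle\Omega_iX_{ij},w_j\rangle\Bigr].$$
Here $|a_j\operatorname{sinc}t_{ij}-1|\le t_{ij}^2/6+\bar t_j^{\,2}/2$ and $\|\Omega_i\|_{\rm op}\le u_i/\sigma$. Consequently
$$\langle\Omega_iX_i,A\rangle\le\frac{u_i\gamma_i}\sigma,\qquad\gamma_i=\mathbb E_j\Bigl[\tfrac16t_{ij}^3+\tfrac12t_{ij}\bar t_j^{\,2}+\tfrac16\bar t_j^{\,3}\Bigr].$$
The inequalities of Jensen, Minkowski and Hölder give $(\mathbb E_i\gamma_i^2)^{1/2}\le\tau^3$.

Suppose $\rho_i\le\sigma/2$. Then $\|\Delta_i(X_i-\Theta)\|\le u_i/2$. Also $\|\Delta_i(A-\Theta)\|\le xu_i$, because $\|A-\Theta\|\le\tau$. Thus
$$\langle\Delta_iX_i,\Delta_iA\rangle\ge\bigl(\tfrac12-\tfrac32x\bigr)u_i^2\ge\tfrac13u_i^2,\qquad\|\Delta_iX_i\|\le\tfrac32u_i,$$
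and (11) yields $u_i\le6\gamma_i/\sigma+9\delta$.

Since $\mathbb E_i\rho_i^6\le\tau^6$, the remaining indices form a fraction at most $64x^6$. For them we use $\|\Delta_i\|_{\rm op}\le2$. Combining the two cases with (10) and $\sigma\le1$,
$$\eta\le\frac{6\tau^3}{\sigma^2}+\frac{9\delta}\sigma+16x^3\le22x^3+22x\eta .$$
So $\eta\le40x^3$, and (10) gives $3\pi\delta\le1000\,\tau^4/\sigma^3$. With (9), this proves (8) for $x\le1/50$.

If $x>1/50$, Theorem 3.3 gives $D/\sqrt n\le\kappa\tau\le50^3\kappa\,\tau^4/\sigma^3$. ∎

## 4 Extremal Examples

We now show how far these bounds can be improved. Section 4.1 gives a test for global optimality, Section 4.2 treats $S^2$, and Section 4.3 proves that $\kappa$ is optimal.

### 4.1 Certifying Solutions

For weights $c_{ij}>0$, define $P_{ik}(h)=\sum_jc_{ij}c_{kj}\langle h\Phi_{ij},\Phi_{kj}\rangle$ on $G$. Then
$$\sum_j\bigl|\mathbb E_i\,c_{ij}g_i\Phi_{ij}\bigr|^2=\mathbb E_i\mathbb E_k\,P_{ik}(g_k^{-1}g_i).\tag{12}$$
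Part (a) below is the classical pairwise bound of Procrustes analysis [6]; see [8] for semidefinite certificates. Uniqueness is always meant up to a common group element.

**Lemma 4.1.**

*(a) Take $c_{ij}=1$. If $g_k'^{-1}g_i'$ is the only maximizer of $P_{ik}$ for all $i\ne k$, then $g'$ gives the unique Euclidean solution.*

*(b) Let $\Theta$ be a configuration with all $t_{ij}=d(\Phi_{ij},\Theta_j)<\pi$. Suppose that, for each $j$, the logarithms of the $\Phi_{ij}$ at $\Theta_j$ have mean zero and $m_j:=\mathbb E_i\,t_{ij}\cot t_{ij}>0$. Take $c_{ij}=1/(\sqrt{m_j}\operatorname{sinc}t_{ij})$. If $I$ is the only maximizer of $P_{ik}$ for all $i\ne k$, then $(I,\Theta)$ is the unique spherical solution.*

*Proof.* Part (a) follows from (12). For (b), let $V_j(g)=\mathbb E_i\,c_{ij}g_i\Phi_{ij}$, so that $V_j(I)=\sqrt{m_j}\,\Theta_j$. Bound $f$ below by its tangent at $\cos t_{ij}$. For any $(g,\Xi)$ this gives
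$$\begin{aligned}L(g,\Xi)-L(I,\Theta)&\ge2\sum_j\bigl(m_j-\sqrt{m_j}\langle V_j(g),\Xi_j\rangle\bigr)\\&=\sum_j\bigl(|V_j(I)|^2-|V_j(g)|^2\bigr)+\sum_j\bigl|V_j(g)-\sqrt{m_j}\,\Xi_j\bigr|^2 .\end{aligned}$$
By (12), the first sum is nonnegative and vanishes only if all $g_i$ agree. The second then vanishes only if $\Xi=g_1\Theta$. ∎

### 4.2 Examples on the Two-Sphere

**Theorem 4.2 (Lower bounds for $O(3)$).** *Let $G=O(3)$.*

1. *The ratios $D^2/L^*$ and $L(g',\Theta')/L^*$ can be arbitrarily close to $1+\pi^2/2$ and $\pi^2/2$, respectively, with all residuals arbitrarily small.*
2. *The leading constants $2$ in (7) and $8/\pi^2$ in (8) cannot be lowered, whatever constants multiply the remainder terms.*
3. *There are examples with $n=4$, $M=3$, $\sigma=1/2$ and $\max t_{ij}\to0$ in which $D/(\max t_{ij})^3$ is bounded away from zero.*

Part 1 also shows that a cubic bound requires some control of the spread.

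*Proof.* **Competing alignments.** Fix a small $\varepsilon>0$ and put $w=\varepsilon\cot\varepsilon$, so that $\cos\varepsilon<w<1$. For large $N$ let $\beta=\sqrt{w/N}$. Index four configurations by $(s,s')\in\{\pm1\}^2$. Each contains:

- $N$ copies of each of the four points $\pm\cos\beta\,e_l+s\sin\beta\,e_3$, $l=1,2$;
- for each $(c,c')\in\{\pm1\}^2$, one point, equal to $e_3$ if $s=c$ and to $\cos\varepsilon\,e_3+c's'\sin\varepsilon\,e_1$ otherwise.

Let $\Theta$ equal $\pm e_l$ on the first family and $e_3$ on the second. The logarithms have mean zero, and $m_j$ equals $\beta\cot\beta$ and $(1+w)/2$, respectively.

For either choice of weights, $P_{ik}(h)=\operatorname{tr}(hQ_{ik})$ with $Q_{ik}=\sum_jc_{ij}c_{kj}\Phi_{ij}\Phi_{kj}^\top$. Changing the sign of $e_1$ or $e_2$ only permutes the labels $j$, so $Q_{ik}$ is diagonal. When it is nonsingular, its matrix of signs is the unique maximizer.

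The first two diagonal entries are positive for large $N$. So is the third, if the two configurations have the same $s$. Otherwise the third entry is, for the Euclidean and spherical weights respectively,
$$4\cos\varepsilon-4N\sin^2\beta\ \to\ 4(\cos\varepsilon-w)<0,\qquad\frac{8w}{1+w}-4N\beta\tan\beta\ \to\ \frac{8w}{1+w}-4w>0 .$$
By Lemma 4.1, $(I,\Theta)$ is the spherical solution and $g'_{(s,s')}=\operatorname{diag}(1,1,s)$ is the Euclidean one. The projection $\Theta'$ equals $\pm\cos\beta\,e_l+\sin\beta\,e_3$ on the first family and $c\,e_3$ on the second. Hence
$$L^*=4w+2\varepsilon^2,\qquad L(g',\Theta')=2(\pi-\varepsilon)^2 .$$

Taking $h=I$ gives $D^2\le4w+2\pi^2$. For any $h$, each antipodal pair $\pm he_l$ is matched with two points at distance $\pi-2\beta$, and so contributes at least $2\beta^2$. The first family thus contributes at least $4w$. For optimal $h$, boundedness of $D$ forces $he_l\to e_l$ for $l=1,2$ as $N\to\infty$. Then $he_3$ approaches $\{\pm e_3\}$, and the second family contributes $2\pi^2+o(1)$. So $D^2\to4w+2\pi^2$. Letting $\varepsilon\to0$ proves part 1.

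**Opposite means.** Let $\mu_0$ be uniform on $\{\pm e_1,\pm e_2\}$. Let $\nu$ be uniform on $e_3$ and the two points $\pm\cos\frac\pi5\,e_1-\sin\frac\pi5\,e_3$. For small rational $\varepsilon>0$, put $\mu=(1-\varepsilon)\mu_0+\varepsilon\nu$. Its Euclidean mean is a negative multiple of $e_3$.

Write $U_\mu(\theta)=\int d(\cdot,\theta)^2\,d\mu$. Pairing antipodal points shows that $U_{\mu_0}\ge\pi^2/4$, with equality only at $\pm e_3$. Every minimizer $\theta$ of $U_\mu$ therefore satisfies $U_\nu(\theta)\le U_\nu(e_3)$ and $U_{\mu_0}(\theta)=\pi^2/4+O(\varepsilon)$. Since
$$U_\nu(e_3)=0.98\pi^2/3<1.18\pi^2/3=U_\nu(-e_3),$$
these minimizers tend to $e_3$ as $\varepsilon\to0$.

Choose configurations whose first points have empirical law $\mu$, and append to each $N$ copies of each of $e_1,e_2,e_3$. Normalize $g_1=g_1'=I$ and let $N\to\infty$. Both optimal losses are at most $\min U_\mu$, and $D$ is bounded by Theorem 3.3. The appended points therefore force all $g_i$, all $g_i'$ and the optimal $h$ to tend to $I$.

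It follows that $\Theta_1'\to-e_3$, that $\Theta_1$ approaches the minimizers of $U_\mu$, and that the appended points contribute $o(1)$ to $L^*$. Moreover $\sigma^2\to1/3$ and $\tau_6\to0$, so the remainders in (7) and (8) are negligible relative to the leading terms. Letting $\varepsilon\to0$ afterwards gives
$$\liminf D\ge\pi,\qquad\sqrt n\,\tau_2\to\pi/2,\qquad\sqrt n\,\tau_6^3\to(\pi/2)^3 .$$
This proves part 2.

**Skewed residuals.** Let $(\phi_1,\phi_2,\phi_3)=(2\varepsilon,-\varepsilon,-\varepsilon)$. Let $\Phi_i$ consist of the four points $\cos\phi_i\,e_1\pm\sin\phi_i\,e_2$, $e_2$, $e_3$, and take $\Theta=(e_1,e_1,e_2,e_3)$. For both choices of weights, $Q_{ik}$ is diagonal and tends to $\operatorname{diag}(2,1,1)$ as $\varepsilon\to0$. By Lemma 4.1, the identity alignment solves both problems and $\Theta$ is the spherical consensus.

The first two points of $\Theta'$ lie at angles $\pm\alpha$ from $e_1$, where
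$$\tan\alpha=\frac{\sin2\varepsilon-2\sin\varepsilon}{\cos2\varepsilon+2\cos\varepsilon}\sim-\frac{\varepsilon^3}3 .$$
The first two points of $h\Theta$ coincide for every $h$, so $D\ge\sqrt2\,|\alpha|$. This proves part 3. ∎

### 4.3 Optimality of the Universal Constant

The proof of Lemma 3.2 is tight in two situations. In one, the angles are small and $t=(\lambda-1)s$. In the other, $r=0$ and $(s,t)$ takes the values $(0,0)$ and $(\pi-t_0,t_0)$. We realize both at once, using a group that couples small rotations to reflections.

**Theorem 4.3 (Sharpness of $\kappa$).** *For every $\kappa'<\kappa$ there are a dimension $q$, a finite abelian group $G_0=G\subset O(q)$, and configurations for which both solutions are unique and $D>\kappa'\sqrt{L^*}$.*

*Proof.* **Construction.** Put $p_0=1/(1+x_0)\in(0.56,0.57)$. For rational $p\in(1/2,p_0)$ define
$$a=1-p+px_0,\qquad r=1-p-px_0,\qquad\chi=p(t_0\cot t_0-x_0),$$
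$$\xi=1-\frac1\lambda,\qquad W=\frac{a^2}{2\xi-1}.$$
Take $p$ so close to $p_0$ that $0<r<\chi$. Choose $M$ with $pM$ an even integer, and let $\mathcal S$ be the family of subsets of $\{1,\dots,M\}$ of size $pM$. Choose an even $N$ and put $\varepsilon=2\pi/N$. All limits below take first $N\to\infty$ and then $M\to\infty$.

Work in the real Euclidean space $\mathbb C^M\oplus\mathbb R^{\mathcal S}\oplus\mathbb R$, with coordinate vectors $f_l$, $e_S$ and $e_0$. For $y\in\mathbb Z^M$, let $T_y$ multiply the $l$th complex coordinate by $e^{\mathrm i\varepsilon y_l}$, multiply $e_S$ by $(-1)^{\sum_{l\in S}y_l}$, and fix $e_0$. Let
$$G=\Bigl\{T_y:\ \sum_ly_l\text{ is even}\Bigr\}.$$
Since $T_y$ depends only on $y$ modulo $N$, we take $|y_l|\le N/2$. The configuration $\Phi_i$ contains:

- for each $l$, $\lfloor W|\mathcal S|/\varepsilon^2\rfloor$ copies of a point equal to $e^{-\mathrm i\varepsilon\xi}f_l$ if $i=l$, and to $f_l$ otherwise;
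- for each $S$, one point, equal to $e_S$ if $i\notin S$ and to $\cos t_0\,e_S\pm\sin t_0\,e_0$ if $i\in S$, with each sign used for half of $S$.

Let $\Theta$ equal $e^{-\mathrm i\varepsilon\xi/M}f_l$ on the first family and $e_S$ on the second. The logarithms have mean zero. On the first family, $m_j$ and the spherical weights tend to $1$. On the second, $m_j=a+\chi$.

**The two solutions.** Fix $i\ne k$ and put $z=\mathbf 1_i-\mathbf 1_k$, where $\mathbf 1_i$ is the $i$th basis vector of $\mathbb Z^M$. Consider $-P_{ik}(T_y)/|\mathcal S|$, up to terms independent of $y$. The first family contributes
$$(1+o(1))\,W\varepsilon^{-2}\sum_l\bigl(1-\cos\varepsilon(y_l-\xi z_l)\bigr),$$
and the second a bounded amount. Since $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, the minimizers satisfy a bound on $|y|$ independent of $M$ and $N$.

A bounded $y$ has boundedly many nonzero entries. For uniform $S\in\mathcal S$, the memberships of boundedly many indices become independent, each with probability $p$. So, uniformly for bounded $|y|$, the function equals $J(y)+o(1)$, where
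$$J(y)=\frac W2|y-\xi z|^2-\Gamma(y),\qquad\Gamma(y)=\gamma(y_i)\gamma(y_k)\prod_{l\ne i,k,\ y_l\text{ odd}}(1-2p).$$
The values of $\gamma$ on even and odd integers are $a$ and $r$ for the Euclidean weights. For the spherical weights they are $\sqrt{a+\chi}$ and $(r-\chi)/\sqrt{a+\chi}$. In both cases $|\Gamma(y)|\le\Gamma(0)$.

If $y\ne0,z$ has even sum, then $|y|^2\ge2$ and $|y-z|^2\ge2$. Hence
$$|y-\xi z|^2=(1-\xi)|y|^2+\xi|y-z|^2-2\xi(1-\xi)\ge2\xi^2+2(1-\xi),$$
and $J(y)\ge J(0)+W(1-\xi)$. Only $0$ and $z$ remain, and
$$J(0)-J(z)=a^2-\Gamma(0)+\Gamma(z).$$
For the Euclidean weights this is $r^2>0$. For the spherical weights it is
$$a^2-a-\chi+\frac{(r-\chi)^2}{a+\chi}<a^2-a<0.$$
These gaps do not depend on $M$ or $N$. So, for large $M$ and then large $N$, Lemma 4.1 shows that the unique solutions are $(I,\Theta)$ and $g_i'=T_{\mathbf 1_i-\mathbf 1_1}$. In particular,
$$L^*/|\mathcal S|\to W\xi^2+pt_0^2.$$

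**The distance.** The configuration $T_{\mathbf 1_1}\Theta'$ is the projection of $\mathbb E_iT_{\mathbf 1_i}\Phi_i$. On the first family it has argument $\varepsilon(1-\xi)/M+o(\varepsilon)$. On the second it equals $e_S$, because the mean is $re_S$. Now $D$ is the minimum of $d(T_y\Theta,T_{\mathbf 1_1}\Theta')$ over $y$ with odd sum. As above, the minimizers are bounded, and for bounded $|y|$,
$$\frac{d(T_y\Theta,T_{\mathbf 1_1}\Theta')^2}{|\mathcal S|}=W|y|^2+\frac{\pi^2}2\Bigl(1+(2p-1)^{\omega(y)}\Bigr)+o(1),$$
where $\omega(y)$ is the number of odd entries of $y$, which is odd.

The main term is $W+p\pi^2$ if $|y|=1$. Otherwise $|y|^2\ge3$, and it is at least $3W+\pi^2/2$. This is larger, since $W>a_0^2>0.7$ and $p<0.57$. Therefore
$$\frac{D^2}{L^*}\to\frac{W+p\pi^2}{W\xi^2+pt_0^2}.$$

Finally let $p\to p_0$, so that $a\to a_0$. Multiplying $F_\lambda(x_0)=\pi^2$ by $p_0$ gives $p_0\pi^2=\kappa^2p_0t_0^2+\lambda a_0^2$. In the limit we also have $W+\lambda a_0^2=(\lambda-1)W=\kappa^2W\xi^2$. The ratio thus tends to $\kappa^2$. ∎

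## 5 Conclusion

The Euclidean consensus is always within $\kappa\sqrt{L^*}$ of the geodesic one, and $\kappa=2.5186\ldots$ is exactly the best constant that holds for every dimension and group. When the inputs nearly agree and their consensus is well spread, the error is of third order in the residuals. In that regime the Euclidean solution leaves only a small correction to the geodesic refinement used in [3, 9].

Two limitations remain. The examples approaching $\kappa$ use finite groups in high dimension. For $O(3)$ itself we have shown only that the best constant lies between $\sqrt{1+\pi^2/2}$ and $\kappa$, which differ by less than $3.4\%$; we conjecture that the lower value is correct. Also, the remainder constant in (8) has not been optimized, and it would need to be reduced for the bound to be numerically useful at moderate noise.
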